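\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EX}{\mathbf{E}{\bigcirc}}
\newcommand{\EG}{\mathbf{E}\Box}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\NP}{\textnormal{\textsc{NP}}}
\newcommand{\PSPACE}{\textnormal{\textsc{Pspace}}}
\newcommand{\NEXP}{\textnormal{\textsc{Nexp}}}
\newcommand{\CONEXP}{\textnormal{co\textsc{Nexp}}}
\newcommand{\AEXP}{\textnormal{\textsc{Aexp}(poly)}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Weak Singular Hybrid Automata: General Safety Sets and the Exact
Complexity of Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a weak singular hybrid automaton (WSHA), variables evolve at mode-dependent
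constant rates, and every strongly connected component has no guards, no resets,
and a single bounded, open, convex safety set. Krishna, Mathur, and Trivedi
proved that reachability and schedulability are \NP-complete for this model. We
extend their theorem in two directions. First, a safety set may be any
intersection of a closed polyhedron with a given finite union of open polyhedra.
Second, the queries may be nested. For flat CTL, where conditions maintained
along a run refer only to mode labels, model checking is $\Sigma_k^p$-complete
at alternation level $k$. With unbounded alternation it is \PSPACE-complete for
two variables, and for three or more it is complete for exponential time with
polynomially many alternations.

We also determine the complexity of the full logics. CTL model checking for
WSHA was conjectured to be in \PSPACE. We show that it is undecidable, and
equivalent to second-order arithmetic already for two variables. LTL model
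checking was stated to be \PSPACE-complete. We show that it is \CONEXP-complete,
already for seven variables.
\end{abstract}

\section{Introduction}

A hybrid automaton~\cite{ACHH93} couples a finite control graph with real
variables that change continuously while the control rests in a mode. It is
\emph{singular} if the rate of change is a constant vector in each mode.
Reachability is undecidable even in this case~\cite{HKPV98}. Alur, Trivedi, and
Wojtczak~\cite{ATW12} found polynomial-time algorithms for \emph{constant-rate
multi-mode systems}, which switch freely between modes inside one convex safety
set.

Krishna, Mathur, and Trivedi~\cite{KMT14} obtained \emph{weak singular hybrid
automata} (WSHA) by joining such systems acyclically, with guards and resets on
the joining transitions. They require every safety set to be bounded, open, and
convex. Their main theorem~\cite[Theorem~5]{KMT14} says that reachability and
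schedulability are \NP-complete. They infer that LTL model checking is
\PSPACE-complete. For CTL they prove \PSPACE-hardness, conjecture membership in
\PSPACE, and leave decidability open.

Consider a robot that may slide along the outer walls of a convex arena but must
not touch the obstacles inside it. Its safety set is neither open nor convex.
A natural requirement is that the robot can always return to its dock, which
nests one reachability question inside another. The theorem of~\cite{KMT14}
covers neither this safety set nor this requirement.

We extend the theorem to both. A \emph{generalized} WSHA (GWSHA) has safety sets
of the form $C\cap(O_1\cup\dots\cup O_q)$, with $C$ a closed polyhedron and the
$O_j$ open polyhedra, none of them necessarily bounded. Nested queries are
written in \emph{flat CTL}, in which the condition to be maintained by an until
or always operator may mention only mode labels. Reachability and schedulability
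remain \NP-complete for GWSHA (Theorem~\ref{thm:np}). They belong to the first
level of flat CTL, and we find the exact complexity of every level and of the
whole fragment (Theorem~\ref{thm:flat}).

Flatness cannot be dropped. Full CTL model checking for WSHA with two variables
is equivalent to truth in second-order arithmetic (Theorem~\ref{thm:ctl}). This
answers the open question of~\cite{KMT14} and refutes the conjecture made there.

The LTL bound needs a correction. The argument for~\cite[Corollary~1]{KMT14}
solves schedulability on a product of exponential size, and an \NP{} algorithm
on such a product yields only \CONEXP. We prove the matching lower bound
(Theorem~\ref{thm:ltl}), so the stated \PSPACE{} bound fails unless
$\PSPACE=\NEXP$. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{p{2.9cm}p{3.9cm}p{5.1cm}}
\hline
Problem & In \cite{KMT14} & This paper\\
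\hline
Reachability,\newline schedulability & \NP-complete for WSHA &
 \NP-complete for GWSHA\\
\hline
Flat CTL, level $k$ & --- & $\Sigma_k^p$-complete ($\ge2$ vars.)\\
\hline
Flat CTL & \PSPACE-hard ($\ge 2$ vars.) & \PSPACE-complete (2 vars.)\newline
 \AEXP-complete ($\ge3$ vars.)\\
\hline
LTL & stated \PSPACE-complete & \CONEXP-complete ($\ge7$ vars.)\\
\hline
CTL & \PSPACE-hard,\newline decidability open &
 equivalent to second-order\newline arithmetic ($\ge2$ vars.)\\
\hline
\end{tabular}
\vspace{1em}
\caption{Our upper bounds hold for GWSHA. The lower bounds hold for WSHA as
defined in~\cite{KMT14}.}
\label{tab}
\end{table}

\medskip\noindent{\bf Related work.}
Our treatment of closed safety sets adapts the description of reachability in
continuous Petri nets by Fraca and Haddad~\cite{FH15}, and its encoding in linear
arithmetic by Blondin, Finkel, Haase, and Haddad~\cite{BFHH17}. Blondin and
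Haase~\cite{BH17} added control states to that setting. For multi-mode systems
without control states, Blondin, Offtermatt, and
Sansfa\c{c}on-Buchanan~\cite{BOS23} handle closed convex safety sets and classify
the fragments of an LTL whose atoms are polytopes. Our LTL, like that
of~\cite{KMT14}, speaks about sequences of modes. Krishna, Kumar, Somenzi, Touri,
and Trivedi~\cite{KKSTT17} showed that reachability in multi-mode systems is
decidable for closed polyhedral obstacles and undecidable for arbitrary
polyhedral ones, so some restriction on safety sets is necessary. We use their
observation that an open convex cell need never be entered twice.

The LTL lower bound takes two ideas from the work of Balasubramanian, Majumdar,
Thinniyam, and Zetzsche on continuous pushdown VASS~\cite{BMTZ24}: comparing
exponentially long words stored as numbers, and certifying many tests by one
controlling variable. Their tests are exact because counters can reach the
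boundary. An open safety set forbids this, so we bound the errors and let the
automaton compute its own tolerance. Checking a simulation on side branches is
familiar from priced timed automata~\cite{BBM06}, as is the grid refinement in
our two-variable algorithm~\cite{BLM08}. Our three-variable lower bound uses the
repeated-squaring method of Fischer and Rabin~\cite{FR74}. Flat fragments of CTL
were studied by Dams~\cite{Dams99}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dec} treats the
decidable problems and Section~\ref{sec:undec} treats full CTL. The appendix
contains the polynomial-space algorithm for two variables.

\section{Preliminaries}\label{sec:prelim}

A \emph{polyhedron} is given by finitely many strict or non-strict linear
inequalities with rational coefficients written in binary. It is \emph{closed}
if all of them are non-strict and \emph{open} if all are strict. An
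\emph{admissible set} is a set given in the form
\[
 S=C\cap(O_1\cup\dots\cup O_q),
\]
where $C$ is a closed polyhedron and the $O_j$ are open polyhedra. Every
polyhedron is admissible, and so is every finite union of open polyhedra.

\subsection{Singular Hybrid Automata}

\begin{definition}[Singular Hybrid Automata]
A singular hybrid automaton (SHA) is a tuple $\Hh=(M,M_0,X,\Delta,I,F)$. Here $M$
is a finite set of modes, $M_0\subseteq M$ holds the initial modes, and $X$ is a
set of $d$ variables. Mode $m$ has an admissible invariant
$I(m)\subseteq\Real^d$ and a rate $F(m)\in\mathbb{Q}^d$. The finite set $\Delta$
consists of transitions $(m,G,Z,m')$, where the guard $G$ is a polyhedron and
$Z\subseteq X$ is the reset set.
\end{definition}

A \emph{configuration} is a pair $(m,\nu)$ with $\nu\in I(m)$. A \emph{step} with
delay $t\ge0$ along $(m,G,Z,m')$ leads from $(m,\nu)$ to $(m',\mu[Z{:=}0])$,
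where $\mu=\nu+tF(m)$. It requires that the segment from $\nu$ to $\mu$ lies in
$I(m)$, that $\mu\in G$, and that the result is a configuration. A \emph{run} is
a sequence of consecutive steps. It is \emph{non-Zeno} if it is infinite and its
delays have infinite sum.

\begin{definition}[Weak Automata]
An SHA is a GWSHA if its modes can be assigned ranks in $\Nat$ so that
\begin{itemize}
\item no transition lowers the rank;
\item the modes of each rank are strongly connected and share one invariant,
 called the safety set of the rank; and
\item transitions within a rank have guard $\top$ and reset nothing.
\end{itemize}
It is a WSHA~\cite{KMT14} if every safety set is a bounded open polyhedron.
\end{definition}

A rank is \emph{cyclic} if it contains a transition. Any other rank is a single
mode without a loop. Ranking the strongly connected components in topological
order shows that an SHA is a GWSHA exactly when it satisfies:
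\begin{quote}
$(*)$ every transition on a cycle has guard $\top$, resets nothing, and joins
modes with the same invariant.
\end{quote}
This condition is preserved by deleting modes and by taking the product with a
finite automaton that reads the sequence of modes.

\subsection{Reachability, Schedulability, and Model Checking}

Each problem takes an automaton and a rational starting valuation $\nu_0$. The
initial configurations are those of the form $(m,\nu_0)$ with $m\in M_0$.
\emph{Reachability} asks for a finite run from an initial configuration to a
valuation in a given polyhedron. \emph{Schedulability} asks for a non-Zeno run
from an initial configuration. \emph{B\"uchi schedulability} asks in addition
that the run visit a given set of modes infinitely often.

For model checking, modes are labelled with propositions. LTL and CTL have their
usual meaning on the graph of configurations and steps, except that, as
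in~\cite{KMT14}, path quantifiers range over non-Zeno runs. An LTL formula must
hold on all non-Zeno runs from initial configurations. A CTL formula must hold in
all initial configurations.

\begin{definition}[Flat CTL]
Let $\beta$ range over Boolean combinations of propositions. Flat CTL is given by
\[
 \varphi ::= \mathit{atom}\mid\neg\varphi\mid\varphi\wedge\varphi\mid
 \varphi\vee\varphi\mid\EX\varphi\mid\E(\beta\until\varphi)\mid\EG\beta .
\]
An atom is a proposition or a linear inequality on the variables. Level $0$
consists of the Boolean combinations of atoms. Level $k+1$ is generated from the
formulas of level $k$, their negations, and the formulas $\EG\beta$ by $\wedge$,
$\vee$, $\EX$, and $\E(\beta\until\cdot)$.
\end{definition}

Our lower bounds use only propositions as atoms. The operators $\E\Diamond$ and
$\mathbf{A}\Box$ can be nested freely in flat CTL. Schedulability is the
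level-one formula $\EG\top$. Reachability of $P$ is the level-one formula
$\E\Diamond(P\wedge\neg\mathit{sink})$, once every mode is given a transition to
a sink in which time can diverge.

We write \AEXP{} for the class of languages accepted by alternating machines in
time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It contains \NEXP{} and is
contained in exponential space. \emph{Linear arithmetic} is first-order logic
over $\Real$ with rational linear inequalities as atoms.

\begin{theorem}[Sontag~\cite{Son85}, Berman~\cite{Ber80}]\label{thm:lra}
For fixed $k\ge1$, truth of prenex sentences of linear arithmetic with $k$
quantifier blocks, the first existential, is in $\Sigma_k^p$. Truth of arbitrary
sentences is in \AEXP.
\end{theorem}

\section{Generalized Weak Singular Hybrid Automata}\label{sec:dec}

We first analyse a single rank. We then turn to reachability and schedulability,
to LTL, and to flat CTL.

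\subsection{Multi-mode Systems with Admissible Safety Sets}

Fix a finite set $R\subseteq\mathbb{Q}^d$ of rates and an admissible set
$S=C\cap(O_1\cup\dots\cup O_q)$. A \emph{path} is a polygonal curve made of a
sequence of pieces, each following a rate from $R$ for a nonnegative time. We
write $x\to_P y$ if a finite path inside $P$ leads from $x$ to $y$.

An inequality $a\cdot\xi\le b$ of $C$ is \emph{tight} at $x$ if $a\cdot x=b$. A
finite set $U$ of vectors \emph{can start} at $x\in C$ if it has an ordering
$r_1,\dots,r_k$ such that, for each inequality tight at $x$, the first nonzero
number among $a\cdot r_1,\dots,a\cdot r_k$, if any, is negative. A point of $C$
is \emph{$U$-free} if each inequality tight at it has $a\cdot r=0$ for all
$r\in U$. We need two facts.
\begin{itemize}
\item[(A)] The set of rates that a finite or infinite path in $C$ uses for
positive time can start at the first point of the path. To see this, order the
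rates by first use. A tight inequality stays tight until a rate with
$a\cdot r\ne0$ is used, and that rate must have $a\cdot r<0$.
\item[(B)] Let $U$ be able to start at $x$ with ordering $r_1,\dots,r_k$. For
small $\varepsilon>0$, the path from $x$ that follows each $r_i$ in turn for time
$\varepsilon^i$ stays in $C$ and ends in a $U$-free point. Indeed, inequalities
that are not tight at $x$ remain strict. For a tight one, the sign of each
partial sum of $\sum_i\varepsilon^i a\cdot r_i$ is that of its first nonzero
term.
\end{itemize}

\begin{lemma}\label{lem:closed}
For $x,y\in C$ we have $x\to_C y$ if and only if $y-x=\sum_{r\in R}t_r r$ for
some $t_r\ge0$ such that $U=\{r:t_r>0\}$ can start at $x$ and $-U$ can start at
$y$. In that case $x\to_{C\cap O}y$ for every open polyhedron $O$ containing $x$
and $y$.
\end{lemma}
\begin{proof}
For necessity, apply (A) to the path and to its reversal.

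Now assume the condition and let $O$ be given, possibly $O=\Real^d$. Apply (B) to
$U$ at $x$ and to $-U$ at $y$, and reverse the second path. For small
$\varepsilon$ we get $U$-free points $x',y'$ with $x\to_{C\cap O}x'$,
$y'\to_{C\cap O}y$, and $y'-x'=\sum_{r\in U}t'_r r$ with all $t'_r>0$.

Go from $x'$ to $y'$ in $n$ equal rounds, each following every $r\in U$ for time
$t'_r/n$. The distance of this path from the segment $[x',y']$ tends to zero as
$n$ grows. Inequalities of $C$ with $a\cdot r=0$ for all $r\in U$ are unaffected.
All other inequalities of $C$, and those of $O$, hold strictly at $x'$ and $y'$,
and hence with uniform slack on the segment. So the path lies in $C\cap O$ for
large $n$. \qed
\end{proof}

\begin{lemma}\label{lem:cms}
Let $R=\{r_1,\dots,r_k\}$.
\begin{itemize}
\item[(a)] We have $x\to_S y$ if and only if there are $z_0=x,z_1,\dots,z_q=y$
such that, for each $i$, $z_{i-1}\to_C z_i$ and some $O_j$ contains both
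$z_{i-1}$ and $z_i$.
\item[(b)] There is a path of infinite duration in $S$ from $x$ if and only if
there are $y$ with $x\to_S y$, an index $j$, and $t_1,\dots,t_k\ge0$, not all
zero, such that
\[
 y+\sum_{l\le i}t_lr_l\in C\cap O_j\quad(0\le i\le k)
 \qquad\text{and}\qquad a\cdot\sum_{l\le k} t_lr_l\le0
\]
for every inequality $a\cdot\xi\le b$ of $C$ and $a\cdot\xi<b$ of $O_j$.
\end{itemize}
Both properties are defined by existential formulas of linear arithmetic that
can be computed in polynomial time.
\end{lemma}
\begin{proof}
(a) Sufficiency is Lemma~\ref{lem:closed}. Conversely, by compactness a finite
path in $S$ splits into finitely many subpaths, each inside one $O_j$. This gives
a sequence of the required kind but of arbitrary length. If links $i<l$ use the
same $O_j$, then $z_{i-1},z_l\in O_j$ and $z_{i-1}\to_C z_l$, so the points
between them can be deleted. A shortest sequence thus has at most $q$ links, and
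we pad it by repeating $y$.

(b) If the condition holds, go to $y$ and repeat the round with times
$t_1,\dots,t_k$ forever. Translation by $\sum_l t_lr_l$ maps $C\cap O_j$ into
itself, so every round is safe.

Conversely, let $\gamma\colon[0,\infty)\to S$ be a path. There are $j$ and times
$\tau_0<\tau_1<\cdots$ tending to infinity with $\gamma(\tau_n)\in O_j$. Put
$z=\gamma(\tau_0)$, and let $U$ be the set of rates used for positive time after
$\tau_0$. Let $\lambda^{(n)}_l$ be the fraction of $[\tau_0,\tau_n]$ spent
following $r_l$. Along a subsequence, $\lambda^{(n)}$ tends to a probability
vector $\lambda$ supported on $U$. Each inequality of $C$ or $O_j$ satisfies
\[
 a\cdot\sum_l\lambda^{(n)}_l r_l
 =\frac{a\cdot(\gamma(\tau_n)-z)}{\tau_n-\tau_0}
 \le\frac{b-a\cdot z}{\tau_n-\tau_0},
\]
so $a\cdot\sum_l\lambda_lr_l\le0$. By (A) and (B), some $U$-free point $y$ has
$z\to_{C\cap O_j}y$. The times $t_l=\delta\lambda_l$ now work for small
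$\delta>0$.

For definability, the only condition that is not already existential linear
arithmetic is that $\{r:t_r>0\}$ can start at $x$, and its counterpart at $y$.
Following~\cite{BFHH17}, quantify a real priority $\pi_r$ for each rate. For each
inequality of $C$ and each $r$ with $a\cdot r>0$, require
\[
 (a\cdot x=b\ \wedge\ t_r>0)\ \Rightarrow
 \bigvee_{r':\,a\cdot r'<0}(t_{r'}>0\ \wedge\ \pi_{r'}<\pi_r).
\]
A valid ordering supplies such priorities, and sorting by priority gives a valid
ordering. \qed
\end{proof}

\subsection{Reachability and Schedulability}

We number the modes, so that a configuration $c$ is a tuple of $d+1$ reals.

\begin{lemma}\label{lem:def}
Given a GWSHA and $A\subseteq M$, one can compute in polynomial time existential
formulas $\op{Step}(c,c')$, $\op{Reach}(c,c')$, and $\op{Div}_A(c)$. They express,
respectively, that a step leads from $c$ to $c'$, that a finite run does, and
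that some non-Zeno run from $c$ visits $A$ infinitely often.
\end{lemma}
\begin{proof}
The formula $\op{Step}$ is a disjunction over transitions. The delay in mode $m$
is expressed by Lemma~\ref{lem:cms}(a) with $R=\{F(m)\}$.

Consider a cyclic rank with safety set $S$ and rates $R$. A run within the rank
traces a path in $S$. Conversely, zero delays lead from any mode of the rank to
any other without changing the valuation. So every finite path in $S$ is traced
by a run with any prescribed first and last mode in the rank. Likewise, every
infinite path is traced by a run that visits all modes of the rank infinitely
often.

Let $\op{Inner}((m,\nu),(m',\nu'))$ say that its arguments are the same
configuration, or that $m,m'$ have the same cyclic rank and $\nu\to_S\nu'$. A run
changes rank fewer than $|M|$ times. Hence $\op{Reach}$ is the $2|M|$-fold
composition of $\op{Inner}\vee\op{Step}$. An infinite run eventually stays in one
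cyclic rank. So $\op{Div}_A(c)$ says that $c$ reaches a configuration in a cyclic
rank that meets $A$, with a valuation satisfying Lemma~\ref{lem:cms}(b). \qed
\end{proof}

\begin{theorem}\label{thm:np}
Reachability, schedulability, and B\"uchi schedulability are \NP-complete for
GWSHA.
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:def} and Theorem~\ref{thm:lra}. Hardness
holds already for WSHA~\cite[Theorem~5]{KMT14}. \qed
\end{proof}

\subsection{LTL Model Checking}

\begin{theorem}\label{thm:ltl}
LTL model checking for GWSHA is in \CONEXP. It is \CONEXP-hard for WSHA with
seven variables, three ranks, and no resets.
\end{theorem}
\begin{proof}
For membership, translate the negated formula into a B\"uchi automaton of
exponential size~\cite{VW86}. Its product with the GWSHA satisfies $(*)$, and a
counterexample exists exactly when the product is B\"uchi schedulable. Now apply
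Theorem~\ref{thm:np}.

For hardness we use the following \NEXP-complete problem (see~\cite{vEB97}). The
input is a set of square tiles with coloured sides, a tile $\tau_0$, and $n\ge1$
in unary. With $N=2^n$, the question is whether the $N\times N$ square can be
tiled with matching adjacent colours and with $\tau_0$ in the bottom left corner.

Write colours as words of $\kappa\ge1$ bits, and list the tiles of the square row
by row from the bottom. The vertical constraints say that two words of length
$L=\kappa N(N-1)$ are equal. One lists the top colours of all rows but the last,
and the other lists the bottom colours of all rows but the first. The automaton
will compare these words, and the formula will check everything else.

\smallskip\noindent{\bf Safety set.}
The variables are $u,v,h,w,z_1,z_2,s$, and we write $z=(z_1,z_2)$. Index the nine
affine forms
\[
 w-c,\qquad c-\frac{w}{2},\qquad c-\frac{w+1}{2}\qquad(c\in\{u,v,h\})
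\]
as $\ell_9,\dots,\ell_{17}$. For $9\le e\le17$ put $p_e=(e,e^2)$ and
$g_e(z)=(2ez_1-z_2)/e^2$. Then $g_f(p_e)=1-(1-e/f)^2$, so
\begin{equation}\label{eq:gate}
 g_e(p_e)=1,\qquad 0<g_f(p_e)\le1-\frac1{289}\quad(f\ne e).
\end{equation}
Let $T=6L$. All modes have the invariant
\begin{gather*}
 -1<u,v,h,w<2,\qquad -1<s<T+1,\\
 0<g_e(z)<1-|\ell_e|/1000\qquad(9\le e\le17).
\end{gather*}
This is an open polyhedron. It is bounded because $g_9$ and $g_{10}$ are linearly
independent. The bounds on $u,v,h,w$ give $|\ell_e|<3$. Initially $u=v=w=s=0$,
$h=1$, and $z=p_9/2$.

\smallskip\noindent{\bf Gadgets.}
A gadget is a chain of modes joined by unguarded transitions. Rates that are not
mentioned are zero.
\begin{itemize}
\item $\op{free}(c)$ has two modes, with $\dot c=1$ and with $\dot c=-1$.
\item $\op{check}(\ell_e)$ has a mode with $\dot z=p_e$ and $\dot s=1$, followed
 by a mode with $\dot z=-p_e$.
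\item $\op{push}(c,b)$, for $c\in\{u,v,h\}$ and a bit $b$, is the chain
\[
 \op{free}(w);\ \op{check}(w-c);\ \op{free}(c);\ \op{check}(c-(w+b)/2).
\]
 Its intended effect is $c:=(c+b)/2$.
\end{itemize}

\noindent{\bf Automaton.}
The initial mode has $\dot z=-p_9$ and leads to a hub of rate zero. The
\emph{letters} are $0$, $1$, and the pairs of a tile and a row type (first,
middle, or last). Each letter has its own cycle through the hub, beginning with a
mode of rate zero labelled by that letter. The cycles for $0$ and $1$ change
nothing. The cycle of a tile letter contains
\begin{itemize}
\item $\op{push}(u,b);\op{push}(h,0)$ for each successive bit $b$ of the top
 colour, unless the row type is last; and
\item $\op{push}(v,b)$ for each successive bit $b$ of the bottom colour, unless
 the row type is first.
\end{itemize}
Modes of rate zero pad all cycles to the same length. Finally, the hub has a
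transition to a sink of rate zero with a self-loop. This transition carries the
only guard,
\begin{equation}\label{eq:guard}
 |u-v|+1000\,(T-s)<h .
\end{equation}
We have built a WSHA of polynomial size with three ranks.

\smallskip\noindent{\bf Formula.}
A \emph{block} consists of $2n$ letters from $\{0,1\}$, giving a row number and a
column number, followed by a tile letter. The formula $\theta$ says the
following. The letters begin with the block for position $(0,0)$, with tile
$\tau_0$. Each block is followed by the block for the next position, except that
the block for $(N-1,N-1)$ is followed by the sink. Row types agree with row
numbers. Consecutive tiles in a row match horizontally. All cycles have the same
length, so these conditions relate positions of the trace at fixed polynomial
distances. They are therefore expressed with $\Box$ and $\bigcirc$ in polynomial
size.

A run satisfying $\theta$ performs $L$ pushes on each of $u,v,h$, and hence $T$
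checks. We claim that such a non-Zeno run exists if and only if a tiling does.
Model checking $\neg\theta$ then solves the complement of the tiling problem.

\smallskip\noindent{\bf From a run to a tiling.}
During the first mode of $\op{check}(\ell_e)$, the value $g_e(z)$ grows at rate
one from above $0$ to below $1-|\ell_e|/1000$. So $s$ gains less than
$1-|\ell_e|/1000$. Let $\eta$ be the sum of the values $|\ell_e|$ over all checks
of the run. At the end,
\[
 \eta<1000\,(T-s).
\]
If the two forms checked in $\op{push}(c,b)$ have values $\ell$ and $\ell'$, then
\[
 c_{\rm new}=(c_{\rm old}+b)/2+\ell/2+\ell'.
\]
Let $u^*,v^*,h^*$ be the final values that exact pushes would give. Induction on
the pushes yields $|u-u^*|+|v-v^*|+|h-h^*|\le\eta$. By~\eqref{eq:guard},
\[
 |u^*-v^*|-h^*\le|u-v|-h+\eta<0 .
\]
Now $h^*=2^{-L}$, while $2^Lu^*$ and $2^Lv^*$ are the integers whose binary
digits are the two words. So the words are equal, and the run lists a tiling.

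\smallskip\noindent{\bf From a tiling to a run.}
Choose $\varepsilon>0$ with $2000\,T\varepsilon<2^{-L}$. In the initial mode move
$z$ to $\varepsilon p_9$. At this value of $z$, the variables $u,v,h,w$ may move
freely in $(-1,2)$. Follow the letters of the tiling and perform every push
exactly, so that these four variables stay in $[0,1]$.

In $\op{check}(\ell_e)$ spend time $1-2\varepsilon$ in each mode. Then $z$ goes
to $z'=\varepsilon p_9+(1-2\varepsilon)p_e$ and back. This is safe
by~\eqref{eq:gate}. Indeed, $\ell_e=0$ and $0<g_e(z')\le1-\varepsilon$, while for
$f\ne e$,
\[
 0<g_f(z')\le\varepsilon+(1-2\varepsilon)\Bigl(1-\frac1{289}\Bigr)
 \le1-\frac1{289}<1-\frac3{1000}.
\]
At the end $u=v$, $h=2^{-L}$, and $T-s=2T\varepsilon$. So~\eqref{eq:guard} holds,
and time can diverge in the sink. \qed
\end{proof}

\subsection{Flat CTL Model Checking}

\begin{theorem}\label{thm:flat}
Model checking flat CTL on GWSHA is
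\begin{itemize}
\item[(a)] $\Sigma_k^p$-complete for formulas of level $k$, for every fixed
 $k\ge1$, with hardness already for two variables;
\item[(b)] \PSPACE-complete for automata with two variables;
\item[(c)] \AEXP-complete in general, with hardness already for three variables.
\end{itemize}
The lower bounds hold for WSHA without resets and for formulas whose only
temporal operator is $\EX$.
\end{theorem}

\begin{proof}[of the upper bounds]
We translate $\varphi$ into a formula $T_\varphi(c)$ of linear arithmetic that is
correct on configurations. Atoms and Boolean connectives are translated directly.
Deleting the modes that violate $\beta$ leaves a GWSHA. Let $\op{Reach}^\beta$
and $\op{Div}^\beta$ be its formulas from Lemma~\ref{lem:def}, with $A$ the set
of all remaining modes. Put
\begin{align*}
 T_{\EG\beta}(c)&=\op{Div}^\beta(c),\\
 T_{\EX\varphi}(c)&=\exists c'\,\bigl(\op{Step}(c,c')\wedge\op{Div}_M(c')
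   \wedge T_\varphi(c')\bigr),\\
 T_{\E(\beta\until\varphi)}(c)&=\exists c'\,\bigl(W_\beta(c,c')\wedge
   \op{Div}_M(c')\wedge T_\varphi(c')\bigr),
\end{align*}
where $W_\beta(c,c')$ is
$c=c'\vee\exists c''(\op{Reach}^\beta(c,c'')\wedge\op{Step}(c'',c'))$. These
clauses are correct because a finite prefix does not affect whether a run is
non-Zeno.

Each subformula is translated once, so the size is polynomial. The added
formulas are existential, so level $k$ yields a prenex form with $k$ blocks, the
first existential. Theorem~\ref{thm:lra} gives the upper bounds in (a) and (c).
The upper bound in (b) is proved in Appendix~\ref{app}. \qed
\end{proof}

\subsubsection{Programs.}
The lower bounds, here and in Section~\ref{sec:undec}, are easier to describe in
the notation of dynamic logic~\cite{FL79}. Let $\Omega=(-2,2)^d$. \emph{Tests}
and \emph{programs} are given by
\[
 \psi::=G\mid\neg\psi\mid\dia{\alpha},\qquad
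 \alpha::=\op{move}(r)\mid\psi?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*,
\]
where $G$ is a polyhedron and $r\in\mathbb{Q}^d$. The program $\op{move}(r)$
takes $\nu\in\Omega$ to any point $\nu+tr\in\Omega$ with $t\in\Real$. The program
$\psi?$ changes nothing, and blocks unless $\psi$ holds. The other operators are
sequencing, choice, and finite iteration. The test $\dia{\alpha}$ holds where
$\alpha$ has a completed execution. We abbreviate
\begin{align*}
 \dia{\alpha}\psi&=\dia{\alpha;\psi?},&
 [\alpha]\psi&=\neg\dia{\alpha}\neg\psi,\\
 \psi\wedge\psi'&=\dia{\psi?;\psi'?},&
 \psi\vee\psi'&=\dia{\psi?\cup\psi'?}.
\end{align*}

\begin{lemma}\label{lem:compile}
From a test $\psi$ one can compute in polynomial time a WSHA with $d$ variables
and no resets, a mode $m_\psi$, and a CTL formula $\hat\psi$ such that, for all
$\nu\in\Omega$, $(m_\psi,\nu)\models\hat\psi$ if and only if $\psi$ holds at
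$\nu$. If $\psi$ has no star, then $\EX$ is the only temporal operator of
$\hat\psi$. If moreover negations in $\psi$ are nested at most $k-1$ deep, then
$\hat\psi$ has level $k$.
\end{lemma}
\begin{proof}
Every mode has invariant $\Omega$ and is labelled by its own name. Every mode has
an unguarded transition to a sink of rate zero with a self-loop, so every finite
run extends to a non-Zeno run. Rates are zero unless stated otherwise. We use
induction on $\psi$.

For $\psi=G$, join $m_\psi$ to a new mode $f$ by a transition with guard $G$, and
put $\hat\psi=\EX f$. For a negation, keep the automaton and negate the formula.

For $\psi=\dia{\alpha}$, view $\alpha$ as a regular expression over moves and
tests. Take its position graph. This has one vertex for each occurrence of a move
or test, an entry $m_\psi$, and an exit $f$, and its paths from entry to exit
spell the words of $\alpha$. Turn the edges into unguarded transitions. Replace
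each vertex $\op{move}(r)$ by two consecutive modes with rates $r$ and $-r$.
Since $\Omega$ is convex, they realize exactly this move. Give each vertex $m$
carrying a test $\zeta?$ an unguarded transition to the mode $m_\zeta$ of a
separate copy of the automaton for $\zeta$, and let
\[
 \chi_m=\neg m\vee\EX(m_\zeta\wedge\hat\zeta).
\]
As $m$ has rate zero, $\chi_m$ holds at $(m,\nu)$ exactly when $\zeta$ holds at
$\nu$. A run that leaves the position graph cannot reach $f$. Hence we may take
$\hat\psi=\E\bigl((\bigwedge_m\chi_m)\until f\bigr)$. No guarded transition lies
on a cycle, so the automaton is a WSHA by $(*)$.

If $\alpha$ has no star, the graph is acyclic. Place its modes in distinct layers
in topological order, with $m_\psi$ first and $f$ last. Subdivide edges by modes
of rate zero so that each edge advances one layer. Now take
\[
 \hat\psi=\EX(\chi_1\wedge\EX(\chi_2\wedge\dots\wedge\EX f)),
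\]
where $\chi_i=\chi_m$ if layer $i$ contains a test vertex $m$, and $\chi_i=\top$
otherwise. In both versions each $\hat\zeta$ occurs once and positively. This
gives the bounds on size and level. \qed
\end{proof}

We call the variables $x,y$ and, when $d=3$, also $z$. The unit vectors are
$e_x,e_y,e_z$. If the affine form $f$ does not involve the variable $v$, we write
$v:=f$ for $\op{move}(e_v);(v=f)?$. We also put
\[
 \op{add}(c)\ =\ \op{move}(ce_x-e_y);\,(y=0)?,
\]
which takes $(x,y)$ to $(x+cy,0)$. Both programs are deterministic, and they can
be executed exactly when their result lies in $\Omega$.

\begin{proof}[of the lower bounds in Theorem~\ref{thm:flat}(a) and (b)]
Write a quantified Boolean formula with $k$ blocks, the first existential, as
$\exists\neg\exists\neg\cdots\exists\,\Phi$. There are $k-1$ negations in the
prefix, and we put $\Phi$ in negation normal form. We store an assignment to
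$b_1,\dots,b_n$ as $x=\sum_i b_i2^{-i}$, starting from $x=y=0$.

Let $\op{pick}_i=(y:=0)\cup(y:=2^{-i})$. Replace $\exists b_i$ by
$\dia{\op{pick}_i;\op{add}(1)}$. Replace a literal asserting $b_i=\epsilon$ by
$\dia{\alpha}(x=0)$, where $\alpha$ runs $y:=\epsilon2^{-i};\op{add}(-1)$ and
then $\op{pick}_j;\op{add}(-1)$ for each $j\ne i$. This is correct because finite
binary expansions are unique and all values stay in $(-1,1)$.

The resulting test has two variables, no star, and negation depth $k-1$.
Lemma~\ref{lem:compile} gives $\Sigma_k^p$-hardness for fixed $k$ and
\PSPACE-hardness for unbounded $k$. \qed
\end{proof}

\subsubsection{Storing many sets in one variable.}
Let $J$ be $\Nat$ or a finite initial segment of it. Fix $k\ge1$, and put $B=4^k$
and $w_i=4^{i-1}$. For $Y\subseteq J$ let $\val(Y)=\sum_{p\in Y}B^{-p-1}$. The
\emph{code} of a tuple $(Y_1,\dots,Y_k)$ of subsets of $J$ is
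\[
 \sum_{i=1}^k w_i\,\val(Y_i)\ \in[0,1/3].
\]
In base four, each pair $(i,p)$ has its own digit, equal to $1$ if $p\in Y_i$ and
to $0$ otherwise. A number has at most one base-four expansion with digits in
$\{0,1,2\}$. In particular a code determines its tuple.

Suppose that $\op{Set}$ is a test that holds exactly when $x=\val(Y)$ for some
$Y\subseteq J$. For $A=\{i_1,\dots,i_l\}\subseteq[k]=\{1,\dots,k\}$ define
\begin{align*}
 \op{guess}&=\op{move}(e_y);\,(\dia{x:=y}\op{Set})?,\\
 \op{Code}_A&=\dia{\op{guess};\op{add}(-w_{i_1});\dots;
   \op{guess};\op{add}(-w_{i_l})}(x=0),\\
 \op{get}_i&=\op{guess};\,
   \bigl(\dia{\op{add}(-w_i)}\op{Code}_{[k]\setminus\{i\}}\bigr)?,\\
 \op{Sub}_{ij}&=\dia{\op{get}_i;\op{add}(-w_j)}\op{Code}_{[k]}.
\end{align*}

\begin{lemma}\label{lem:sets}
\begin{itemize}
\item[(a)] If $x$ is the code of $(Y_1,\dots,Y_k)$, then $\op{get}_i$ sets $y$ to
$\val(Y_i)$ and changes nothing else, and $\op{Sub}_{ij}$ holds if and only if
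$Y_i\subseteq Y_j$.
\item[(b)] Let $\Phi$ be a prenex formula whose variables $Y_1,\dots,Y_k$ range
over subsets of $J$, each quantified at most once. For each atom other than an
inclusion, let a test be given that evaluates it whenever $x$ is a code. Then a
test for $\Phi$ can be built in polynomial time from $\op{Set}$ and these tests,
without further stars. It is to be evaluated where $x$ codes the values of the
free variables, the other components being empty.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The program $\op{guess}$ sets $y$ to an arbitrary $\val(Y)$ and changes
nothing else. So $\op{Code}_A$ holds exactly when $x$ codes a tuple whose
components outside $A$ are empty. The intermediate values of $x$ are then codes,
and hence lie in $(-2,2)$. The claim on $\op{get}_i$ follows because a code
determines its tuple.

If $Y_i\subseteq Y_j$, then $x-w_j\val(Y_i)$ is a code. Conversely, suppose that
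$x=x'+w_j\val(Y_i)$ for a code $x'$. Adding digit by digit gives an expansion of
$x$ with digits at most $2$. By uniqueness, digit $(j,p)$ of $x$ is nonzero for
all $p\in Y_i$.

(b) Replace the atoms by their tests. Replace $\exists Y_i$ by
$\dia{\op{guess};\op{add}(w_i)}$ and $\forall Y_i$ by
$[\op{guess};\op{add}(w_i)]$. Component $i$ is empty when this program starts, so
its executions correspond exactly to the choices of $Y_i$. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:flat}(c)]
Take a language in \AEXP{} and an input word. A one-tape alternating machine
decides membership, halting on every branch in fewer than $N=2^n$ steps and
within $a$ alternation phases, the first existential. Here $n$ and $a$ are
polynomial in the input length. Let $J=\{0,\dots,N^2-1\}$.

\smallskip\noindent{\bf Acceptance as a formula about sets.}
We use the atoms $Y\subseteq Y'$, $Y'=Y+1$, and $Y'=Y+N$. Singletons are
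definable from inclusion, so we can also quantify over positions. View $J$ as an
$N\times N$ grid. The bottom row consists of the positions not of the form $p+N$.
The column above a position is the least set that contains it and is closed under
adding $N$ within $J$. Hence rows, columns, and adjacency are definable by fixed
formulas.

A fixed-length tuple $\bar Y$ of subsets of the bottom row describes a machine
configuration. Let $\op{Phase}(\bar Y,\bar Y')$ assert that there is a table of
$N$ configurations, with bottom row $\bar Y$ and top row $\bar Y'$, that obeys
the following rule. A row that is non-halting and has the same type as $\bar Y$
(existential or universal) is followed by a successor configuration. Any other
row is repeated. The usual local constraints on computation tables express this
by a fixed formula. The machine accepts if and only if
\begin{multline*}
 \exists\bar Y_0\bigl(\op{Init}(\bar Y_0)\wedge
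 \exists\bar Y_1\bigl(\op{Phase}(\bar Y_0,\bar Y_1)\wedge{}\\
 \forall\bar Y_2(\op{Phase}(\bar Y_1,\bar Y_2)\Rightarrow\cdots
 \op{Accept}(\bar Y_a))\bigr)\bigr).
\end{multline*}
This sentence has polynomial size. Put it in prenex form and let $k$ be its
number of variables, so that $B=4^k$ has polynomially many bits. By
Lemmas~\ref{lem:compile} and~\ref{lem:sets}, it remains to give star-free tests
of polynomial size for the shifts and for $\op{Set}$, using three variables.

\smallskip\noindent{\bf Shifts.}
Let $\op{Scale}_0$ be $By=x$, and let
\[
 \op{Scale}_{l+1}=\dia{\op{move}(e_z);(0\le z\le1)?}\,
 [(y:=z)\cup(x:=z)]\,\op{Scale}_l .
\]
For $x,y\in[0,1]$, the test $\op{Scale}_l$ holds if and only if $y=B^{-2^l}x$.
Indeed, by induction the two branches of the box require $z=B^{-2^l}x$ and
$y=B^{-2^l}z$. Therefore the atom $Y_j=Y_i+2^l$ is evaluated by
$\dia{\op{get}_i;z:=y;\op{get}_j;x:=z}\op{Scale}_l$. We use $l=0$ and $l=n$.

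\smallskip\noindent{\bf Sets.}
Let $\op{Set}_0=(x=0)\vee(Bx=1)$. Let $G$ be the polyhedron given by
$0\le y\le x\le1$ and $0\le z\le1$, and put
\begin{align*}
 \op{split}_l&=\op{move}(e_y);\op{move}(e_z);G?;(\dia{x:=z}\op{Scale}_l)?,\\
 \op{Set}_{l+1}&=\dia{\op{split}_l}\,[\op{add}(-1)\cup(x:=z)]\,\op{Set}_l .
\end{align*}
Both branches of the box can always be executed after $\op{split}_l$. So
$\op{Set}_{l+1}$ says that $x=x'+B^{-2^l}z$ for some values $x',z$ satisfying
$\op{Set}_l$. By induction, $\op{Set}_l$ holds exactly when $x=\val(Y)$ for some
$Y\subseteq\{0,\dots,2^l-1\}$. Take $\op{Set}=\op{Set}_{2n}$. Each recursive
definition mentions its predecessor once, so all sizes are polynomial. \qed
\end{proof}

\section{Undecidability of Full CTL}\label{sec:undec}

A WSHA has no guards on its cycles. However, a non-flat until can consult a side
branch at every step, and Lemma~\ref{lem:compile} uses this to put tests back
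inside loops. The effect goes well beyond undecidability.

\begin{theorem}\label{thm:ctl}
CTL model checking for WSHA with two variables and no resets is many-one
equivalent to truth in second-order arithmetic, and so is CTL model checking for
all GWSHA.

Moreover, let $P\subseteq\Nat$ be definable without parameters in second-order
arithmetic. Then there are a fixed two-variable WSHA, a fixed CTL formula, and an
integer $B$ such that $p\in P$ if and only if the formula holds for the starting
valuation $(B^{-p-1},0)$.
\end{theorem}
\begin{proof}
Real numbers, configurations, and infinite runs can be coded by subsets of
$\Nat$, and being a non-Zeno run is an arithmetical property of the code. The
semantic clauses of CTL thus translate each instance effectively into a sentence
of second-order arithmetic.

For the converse, recall that multiplication is definable from addition when set
quantifiers are available~\cite{Rob58}. Namely, $a$ divides $b$ if and only if
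$b$ lies in every set that contains $0$ and is closed under adding $a$. Then
$a^2+a=\mathrm{lcm}(a,a+1)$ defines squaring, and $(a+b)^2=a^2+2ab+b^2$ defines
products. Represent numbers by singletons. It now suffices to handle formulas
over subsets of $J=\Nat$ with two kinds of atoms: inclusions, and
$\op{Plus}(Y_i,Y_j,Y_l)$ with distinct $i,j,l$. We may assume that each
$\op{Plus}$ atom is conjoined with the assertion that its arguments are
singletons. It can then be interpreted by any ternary relation that agrees with
addition on singletons. Put the formula in prenex form, and let $k$ be its number
of variables and $B=4^k$. We supply the tests needed in Lemma~\ref{lem:sets},
using only $x$ and $y$.

\smallskip\noindent{\bf Sets.}
For $b\in\{0,1\}$ define
\[
 \op{pop}_b=(0\le Bx-b\le\tfrac12)?;\ y:=Bx-b;\ x:=y,
\]
and let $\op{pop}=\op{pop}_0\cup\op{pop}_1$ and
$\op{Set}=[\op{pop}^*]\dia{\op{pop}}$. The two guards are disjoint, so $\op{pop}$
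is deterministic, and $\op{Set}$ says that it can be repeated forever.

If $x=\val(Y)$, then $\op{pop}$ removes the leading base-$B$ digit. The result
has the same form and is at most $1/(B-1)<1/2$, so $\op{Set}$ holds. Conversely,
suppose that an infinite iteration uses the digits $b_0,b_1,\dots$ and produces
the values $x_1,x_2,\dots\in[0,1/2]$. Then $x=\sum_{p<n}b_pB^{-p-1}+B^{-n}x_n$
for all $n\ge1$. Hence $x=\val(\{p:b_p=1\})$.

\smallskip\noindent{\bf Addition.}
Let
\[
 \op{dec}_i=\op{get}_i;\ (B^2y\le1)?;\ \op{add}((B-1)w_i).
\]
On a code, the guard implies $0\notin Y_i$. The program then multiplies
$\val(Y_i)$ by $B$, and so yields the code with $Y_i$ replaced by $Y_i-1$. For
$Y_i=\{p\}$ the guard holds exactly when $p\ge1$. Consider the test
\[
 \dia{(\op{dec}_j;\op{dec}_l)^*;\ \op{get}_j;\ (By=1)?}\,\op{Sub}_{il}.
\]
On codes, its value depends only on $Y_i,Y_j,Y_l$. Suppose these are
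$\{a\},\{b\},\{c\}$. The condition $By=1$ forces exactly $b$ iterations, which
are possible if and only if $b\le c$. The inclusion then says $a=c-b$. So this
test interprets $\op{Plus}$.

Lemmas~\ref{lem:sets} and~\ref{lem:compile} now turn a sentence into an
equivalent model-checking instance with starting valuation $(0,0)$. For the last
claim, apply them to a formula with one free variable $Y_1$ saying that
$Y_1=\{p\}$ for some $p\in P$. The code of $(\{p\},\emptyset,\dots,\emptyset)$ is
$B^{-p-1}$. \qed
\end{proof}

For one variable, CTL model checking is reported in~\cite{KMT14} to take
polynomial time. With three variables, a single next operator in place of $\beta$
already causes undecidability. Thus both restrictions in the definition of flat
CTL are needed.

\begin{proposition}
For WSHA with three variables, model checking is undecidable for each of the
fixed formulas $\E((\EX p)\until q)$ and $\EG\,\EX p$.
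\end{proposition}
\begin{proof}
Store the counters of a two-counter machine as $x=2^{-c_1}$ and $y=2^{-c_2}$.
Increment $c_1$ by $z:=x/2;\,x:=z$, and decrement it by
$(x<1)?;\,z:=2x;\,x:=z$. Test it for zero by $(x=1)?$ and $(x<1)?$. Treat $c_2$
in the same way. Turn the resulting control graph into modes and unguarded
transitions, with a sink, as in Lemma~\ref{lem:compile}. Label the halting mode
by $q$.

In place of the subautomata for tests, add one mode labelled $p$ that leads only
to the sink. Give every mode of the control graph a transition to it. For a test
mode this transition is guarded by the tested polyhedron, and otherwise it is
unguarded. Then $\EX p$ holds exactly in those configurations of the control
graph whose test, if any, is satisfied. So the first formula holds if and only if
the machine halts. The second holds if and only if the machine has an infinite
computation, since time can diverge in the test modes. \qed
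\end{proof}

\section{Conclusion}

The \NP{} bound for weak singular hybrid automata extends to admissible safety
sets and is the first level of an exact hierarchy for flat CTL. LTL model
checking is \CONEXP-complete, and full CTL model checking is as hard as
second-order arithmetic from two variables on. Our LTL lower bound uses seven
variables. We have not determined the complexity of LTL for two to six variables.

\appendix
\section{Proof of the Upper Bound in Theorem~\ref{thm:flat}(b)}\label{app}

In the plane, taking predecessors creates new boundary lines but no new
directions. This keeps the descriptions of the relevant cells short.

\smallskip\noindent{\bf Grids.}
Scale all inequalities of the input to have integer coefficients and constants.
Choose a set $V$ of nonzero integer vectors, of polynomial total size and closed
under negation. It should contain the unit vectors, the nonzero normals of these
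inequalities, and a vector orthogonal to each nonzero rate. Let $D$ be the
product of the nonzero numbers $|\det(a,a')|$ with $a,a'\in V$. Let $K$ be the
maximum of $2D$ and the absolute values of the constants. Both numbers have
polynomially many bits. Put
\[
 \Gamma_h=\{c\in D^{-h}\mathbb{Z}:|c|\le K^{h+1}\}.
\]
Let $\mathcal{B}_h$ consist of the Boolean combinations of half-planes
$a\cdot\xi\le c$ with $a\in V$ and $c\in\Gamma_h$. These classes increase with
$h$, and $\mathcal{B}_0$ contains all guards, invariants, and inequality atoms.
Write $P\ominus r=\{\xi:\exists t>0\ \xi+tr\in P\}$.

\begin{lemma}\label{lem:grid}
If $P\in\mathcal{B}_h$ and $r$ is a rate or one of $\pm e_x,\pm e_y$, then
$P\ominus r\in\mathcal{B}_{h+1}$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. The operation commutes with unions, so let $P$ be a
conjunction of strict or non-strict inequalities with normals in $V$ and
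constants in $\Gamma_h$. Eliminate $t$ by the Fourier--Motzkin method.

Inequalities with $a\cdot r=0$ are kept. Combining $t>0$ with an inequality that
has $a\cdot r>0$ gives $a\cdot\xi<c$. Every other resulting inequality is a
positive combination of two inequalities with $a\cdot r>0>a'\cdot r$, and its
normal $\lambda a+\lambda'a'$ is orthogonal to $r$. If $a$ and $a'$ are parallel,
this normal is zero and the inequality is constantly true or false. Otherwise,
rescale by a positive factor so that the normal is some $n\in V$. By Cramer's
rule,
\[
 \lambda=\frac{\det(n,a')}{\det(a,a')},\qquad
 \lambda'=\frac{\det(a,n)}{\det(a,a')}.
\]
These numbers lie in $D^{-1}\mathbb{Z}$ and have absolute value at most $D$. So
the new constant $\lambda c+\lambda'c'$ lies in $\Gamma_{h+1}$. \qed
\end{proof}

\noindent{\bf Satisfaction sets.}
Let $C_U$ be the set of points of $C$ at which $U$ can start. Membership depends
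only on which inequalities are tight, so $C_U\in\mathcal{B}_0$. By
Lemma~\ref{lem:closed}, the preimage of $P$ under $\to_C$ is
\[
 \bigcup_{U=\{r_1,\dots,r_l\}\subseteq R}
 C_U\cap\bigl((P\cap C_{-U})\ominus r_1\ominus\dots\ominus r_l\bigr).
\]
This raises the index $h$ by at most $|M|$. By Lemma~\ref{lem:cms}(a), a preimage
under $\to_S$ raises it by at most $q|M|$. The preimage of $P$ under the reset of
$x$ is $P_0\cup(P_0\ominus e_x)\cup(P_0\ominus(-e_x))$, where
$P_0=P\cap\{x=0\}$, and similarly for $y$.

Next consider the points $y\in C\cap O_j$ for which times $t_l$ as in
Lemma~\ref{lem:cms}(b) exist. The times can be scaled down, so their existence
depends only on which inequalities of $C$ are tight at $y$. These points
therefore form a set in $\mathcal{B}_0$.

The proof of Lemma~\ref{lem:def} and the translation $T_\varphi$ build every
satisfaction set from such sets by Boolean operations and by the preimages above,
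nested to polynomial depth. Hence there is a computable, polynomially bounded $h$
such that $\{\nu\in I(m):(m,\nu)\models\psi\}\in\mathcal{B}_h$ for every mode $m$
and every subformula $\psi$ of the input.

\smallskip\noindent{\bf Algorithm.}
The set $\Gamma_h$ divides $\Real$ into points and open intervals. A \emph{cell}
is obtained by choosing one of these pieces for $a\cdot\xi$, for every $a\in V$.
A cell is a polyhedron with a description of polynomial length, and each set in
$\mathcal{B}_h$ is a union of cells. So, for a mode $m$ and a nonempty cell
$Q\subseteq I(m)$, each subformula has a constant truth value on
$\{m\}\times Q$. We compute this value recursively.

Atoms and formulas $\EG\beta$ need one query to existential linear arithmetic,
which is in \NP. Boolean connectives are immediate. In the remaining cases the
translation has the form $\exists c'(\rho(c,c')\wedge T_{\psi'}(c'))$, with $\rho$
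existential and of polynomial size. Enumerate all pairs $(m',Q')$ of a mode and a
cell. For each pair, ask whether $\rho((m,\nu),(m',\nu'))$ holds for some
$\nu\in Q$ and $\nu'\in Q'$, and if so evaluate $\psi'$ on $(m',Q')$. Return true
if some pair passes both checks. This is correct because truth values are
constant on both cells.

The recursion depth is at most the length of the formula, and each call uses
polynomial space. Finally, evaluate the input formula at each initial mode on the
cell containing $\nu_0$. \qed

\end{document}
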